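# An Exact and Size Independent Threshold for Generic Structure Identifiability of a Large NDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many external inputs and outputs per subsystem are needed to identify an unconstrained subsystem connection matrix (SCM) in a large linear networked dynamic system (NDS) with generic subsystems. Consider $N$ known subsystems of order $n$, each with $m_v$ internal inputs, $m_z$ internal outputs, $p\ge1$ external outputs and $q\ge1$ external inputs. Their system matrices are freely and independently parametrized. For $n\ge 2\max\{m_v,m_z\}-1$ and $N\ge m_vm_z+2$, it is proven that the SCM is globally identifiable for almost all parameters and almost all SCMs, if and only if $n(p+q)+pq>m_vm_z$. One sensor and one actuator per subsystem can therefore suffice, with an order that does not grow with the network. A sufficient pairwise rank test is also derived for linear fractional transformation (LFT) parametrized subsystems that have one freely parametrized sensor. It allows identical subsystems, any network size and arbitrary transmission from internal inputs to internal outputs. Finally, identifiability at *every* SCM is shown by an example not to be a generic property of subsystem parameters, which disproves a conjecture of Zhou.

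## I. Introduction

In many NDSs, the subsystems are well understood, while their interactions must be inferred from experiments. Sensors and actuators are costly, so a basic question is how few of them make this inference possible.

Two descriptions of an NDS are in common use. In one, the edges of a known graph carry unknown transfer functions. Identifiability conditions for it are given in [5]–[7], and it has recently been found that generic local identifiability does not imply generic global identifiability there [8]. In the other, which is adopted here, known subsystems are joined by an unknown constant SCM.

For the second description, Zhou [1] proves identifiability under two rank hypotheses on the transfer function matrices (TFM) of each subsystem. The TFM $G_{yv}$ from internal inputs to external outputs must have full normal column rank, and the TFM $G_{zu}$ from external inputs to internal outputs must have full normal row rank. He also gives an exact pairwise condition when the internal TFM $G_{zv}$ vanishes. He asks for a scalable exact condition without this restriction, and conjectures that structure identifiability is a generic property of the subsystem parameters.

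Van Waarde, Tesi and Camlibel [2] obtain an exact condition when all internal outputs are measured. They show that identical single-input single-output subsystems require full measurement or full excitation. Exact conditions under one of the two rank hypotheses are developed in [3], [4]. The arXiv version of [3] also states a criterion for the case in which both hypotheses fail. That criterion does not depend on the number of external inputs, and is not compatible with Theorem 2 below.

Either rank hypothesis makes the problem linear, but requires a sensor for each internal input or an actuator for each internal output. This paper deals with the nonlinear problem that remains when neither is available. The results are as follows.

- For large NDSs of independently parametrized generic subsystems with equal dimensions and $n\ge2\max\{m_v,m_z\}-1$, one strict inequality characterizes generic global identifiability (Theorem 2). At equality, generic local identifiability holds and generic global identifiability fails.
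- For LFT parametrized subsystems with a free sensor, a pairwise rank test guarantees that on every graph, almost every SCM is the unique sparsest explanation of its TFM (Theorem 1). When the controllability indices are large, this leads to a necessary and sufficient condition on individual subsystems (Corollary 1).
- If identifiability at every SCM is demanded, the two rank hypotheses of [1] are also necessary for large NDSs of generic subsystems with equal dimensions (Theorem 3). For general LFT parametrizations, this property is not generic (Section V).

Three ideas are borrowed from other fields. The comparison of tangent spaces at two solutions comes from Connelly's work on global rigidity [9]. The principle that redundancy turns local uniqueness into global uniqueness also appears in rigidity theory [10]. The dimension count in Lemma 3 is in the style of Schofield [11].

Section II gives the model and some preliminaries. Section III develops the pairwise condition, and Section IV the exact threshold. Examples and concluding remarks are in Sections V and VI. Most proofs are placed in an appendix.

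FCR and FRR stand for full column rank and full row rank. The symbol $\mathrm{col}\{\cdot\}$ denotes stacking, $\mathrm{im}$ the image of a real linear map, and $\mathbf e_k$ the $k$-th unit vector. A statement holds *generically* if it holds outside a proper algebraic subset, and hence almost everywhere.

## II. Problem Description and Some Preliminaries

As in [1], the $i$-th subsystem and the interactions are described by

$$
\begin{bmatrix}\delta(x_i)\\ z_i\\ y_i\end{bmatrix}=
\begin{bmatrix}A_{xx}(i)&A_{xv}(i)&B_x(i)\\ A_{zx}(i)&A_{zv}(i)&B_z(i)\\ C_x(i)&C_v(i)&D_u(i)\end{bmatrix}
\begin{bmatrix}x_i\\ v_i\\ u_i\end{bmatrix},\qquad v=\Phi z. \tag{1}
$$

Here $\delta$ is differentiation or the forward shift. The vectors $x_i,v_i,z_i,y_i,u_i$ have positive dimensions $n_i,m_{vi},m_{zi},p_i,q_i$. The system matrices are LFTs, and hence rational functions, of a known real parameter vector $\theta$. A pair $(\theta,\Phi)$ is *well-posed* if these LFTs are defined and $I-\Phi\,\mathrm{diag}\{A_{zv}(i)\}$ is invertible. Only well-posed pairs are considered.

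Denote the subsystem TFMs by $G_{yv,i}$, $G_{zu,i}$, $G_{zv,i}$ and $G_{yu,i}$, and omit $i$ for their block diagonal assemblies. The TFM of the NDS and its derivative with respect to $\Phi$ are

$$H(\Phi)=G_{yu}+G_{yv}(I-\Phi G_{zv})^{-1}\Phi G_{zu},$$

$$J_\Phi(\Delta)=G_{yv}(I-\Phi G_{zv})^{-1}\Delta\,(I-G_{zv}\Phi)^{-1}G_{zu}. \tag{2}$$

Injectivity of $J_\Phi$ always refers to all real matrices $\Delta$ of the size of $\Phi$. At $\Phi=0$, this map splits into the pairwise maps

$$M_{ij}(\Delta_{ij})=G_{yv,i}\,\Delta_{ij}\,G_{zu,j}. \tag{3}$$

A *pattern* $\Gamma$ is a set of positions in the SCM, and $\mathbb R^\Gamma$ is the space of SCMs that vanish elsewhere.

**Definition 1.** The structure is *uniformly identifiable* at $\theta$ if $\Phi\mapsto H(\Phi)$ is injective. A pattern $\Gamma$ is *generically identifiable* if, for generic $(\theta,\Phi)$ with $\Phi\in\mathbb R^\Gamma$, no other SCM with at most $|\Gamma|$ nonzero entries has the TFM $H(\Phi)$. The structure is *generically identifiable* if the pattern containing all positions is.

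Uniform identifiability is the notion of [1]. Generic structure identifiability is the almost-everywhere notion of [3], required here for almost all $\theta$. In it, the competing SCM is completely arbitrary.

One observation is used repeatedly. A homogeneous linear equation in constant matrices, with the above TFMs as coefficients, is equivalent to finitely many real linear equations that depend rationally on $(\theta,\Phi)$. If it has only the zero solution at one well-posed point with $\Phi\in\mathbb R^\Gamma$, then the same is true generically for $\Phi\in\mathbb R^\Gamma$.

The controller form [12] is needed in the following version.

**Lemma 1.** Let $k_1,\ldots,k_m\ge0$ be the controllability indices of $(A,B)$. Then

$$\mathrm{col}\{(\lambda I-A)^{-1}B,\ I\}=W\,\mathrm{diag}\{\mathrm{col}\{1,\lambda,\ldots,\lambda^{k_a}\}|_{a=1}^m\}\,\mathsf D(\lambda)^{-1},$$

in which $\mathsf D$ is a nonsingular polynomial matrix and $W$ is a constant FCR matrix. For a controllable pair, $W$ is square. If $[B\ \ AB\ \cdots\ A^{\kappa-1}B]$ is of FCR, then every $k_a\ge\kappa$. For a generic pair, the indices differ by at most one.

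## III. A Pairwise Condition for LFT Parametrized Subsystems

**Assumption 1.** The subsystems are partitioned into classes. Within a class, they share $A_{xx}$, $A_{xv}$ and the first row of $[C_x\ \ C_v]$. The entries of this row are free coordinates of $\theta$, on which nothing else depends.

That is, each subsystem has one sensor with generic gains. The classes may be singletons, or there may be a single class of identical subsystems. For each class, choose $\kappa\ge1$ such that $[A_{xv}\ \cdots\ A_{xx}^{\kappa-1}A_{xv}]$ is generically of FCR, or choose $\kappa=0$. Let $\kappa_i$ be the value for the class of subsystem $i$.

**Condition $T(i,j)$.** The equations

$$M_{ij}(\Delta_k)=\lambda^k\,\mathbf e_1\zeta(\lambda),\qquad k=0,\ldots,\kappa_i, \tag{4}$$

with real matrices $\Delta_k$ and a rational row $\zeta$, imply that every $\Delta_k$ is zero.

The equation for $k=0$ eliminates $\zeta$. This is therefore a rank test, whose size is independent of $N$ and which does not involve $G_{zv}$.

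**Theorem 1.** Suppose that Assumption 1 holds, and that for every $i,j$, Condition $T(i,j)$ holds at some parameter value. Then every pattern is generically identifiable.

Condition $T(i,j)$ implies that $M_{ij}$ is injective, which is the exact condition of [1] for $G_{zv}=0$. For $i\ne j$, generic injectivity of $M_{ij}$ is necessary for the conclusion of Theorem 1, because $H$ is affine on the pattern consisting of the block $(i,j)$. Conversely, $T(i,j)$ holds whenever $M_{ij}$ remains injective after its first output row is deleted. For such pairs, the necessary and the sufficient conditions thus differ by at most one sensor. The gap disappears when the indices are large.

**Corollary 1.** Suppose that Assumption 1 holds, $N\ge2$, and $\kappa_i\ge m_{vi}m_{zj}$ for all $i,j$. Then every pattern is generically identifiable, if and only if the rows of each $G_{zu,j}$ are generically linearly independent over $\mathbb R$.

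*Proof.* Necessity follows from the preceding discussion. For sufficiency, put $X=\mathrm{col}\{(\lambda I-A_{xx}(i))^{-1}A_{xv}(i),I\}$. Choose the free row $c$ so that the map $\Delta\mapsto cX\Delta G_{zu,j}$ has maximal rank.

Suppose that some $\Delta\ne0$ lies in its kernel. The kernel varies smoothly with $c$, so differentiation shows that $\gamma X\Delta G_{zu,j}$ lies in its image for every real row $\gamma$. As $\Delta G_{zu,j}\ne0$, Lemma 1 gives $\kappa_i+1$ independent elements $\zeta,\lambda\zeta,\ldots,\lambda^{\kappa_i}\zeta$ of this image. This is impossible, since its dimension is at most $m_{vi}m_{zj}$.

Hence $M_{ij}$ is generically injective. The same dimension bound forces $\zeta=0$ in (4), and Theorem 1 applies. $\Diamond$

## IV. Dependence on Subsystem Dimensions

**Assumption 2.** All subsystems have the same dimensions $n,m_v,m_z,p,q\ge1$. The entries of the system matrices of subsystem $i$ form a free vector $\theta_i$, and $\theta=\mathrm{col}\{\theta_i\}$.

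Define the *excess*

$$e=n(p+q)+pq-m_vm_z. \tag{5}$$

The following is the main result.

**Theorem 2.** Suppose that Assumption 2 holds, $n\ge2\max\{m_v,m_z\}-1$ and $N\ge m_vm_z+2$. Then the structure is generically identifiable if and only if $e>0$. More precisely:

- **(a)** If $e>0$, then for generic $(\theta,\Phi)$, no other SCM has the TFM $H(\Phi)$.
- **(b)** If $e=0$, then $J_\Phi$ is generically injective, but on a nonempty open set of pairs $(\theta,\Phi)$ there is a second SCM with the same TFM.
- **(c)** If $e<0$, then for every $\theta$, a generic $\Phi$ lies on a manifold of dimension at least $N^2|e|$ on which $H$ is constant.

Part (b) holds for every $N$, and Part (c) for every $n$ and $N$.

Part (c) is a parameter count, and the theorem says that this count is the only obstruction apart from its boundary case. The reason is specific to networks. When $e>0$, each subsystem has some spare capacity to observe the signals it receives. Sufficiently many receivers can jointly take over the role of all the sensors of any one subsystem, and this redundancy excludes a second solution.

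**Corollary 2.** Let each subsystem have one external input and one external output.

- **(a)** Under Assumption 2, with $\min\{m_v,m_z\}\ge4$ and $N\ge m_vm_z+2$, the structure is generically identifiable if and only if $n\ge m_vm_z/2$.
- **(b)** Let the subsystems be identical copies of one freely parametrized subsystem, and put $a=\lceil\min\{m_v,m_z\}/2\rceil$. If $n\ge(a+1)(\max\{m_v,m_z\}+1)-2$, then every pattern is generically identifiable, for every $N$.

The bound in (b) is $m_vm_z/2+O(m_v+m_z)$. By Theorem 2(c), its leading term cannot be improved.

*Proof.* In (a), the inequality $e\ge0$ already implies the order hypothesis of Theorem 2.

For (b), transposing the subsystems and the SCM allows us to assume $m_v\le m_z$. Since $n\ge am_v$, we may take $\kappa=a$. Put $\sigma=1/\lambda$. Let the entries of $G_{zu,j}$ be $\sigma^{(a+1)l}$, $0\le l<m_z$. Let those of $G_{yv,i}$ be any $m_v$ of the $2a$ monomials $\sigma^k$ and $\sigma^{k+(a+1)m_z}$, $0\le k<a$. One chain of $n$ integrators or delays realizes both TFMs, with $u$ entering at its start and $y$ read at its end.

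The products of these entries are distinct monomials, so $M_{ij}$ is injective. None of their exponents is congruent to $a$ modulo $a+1$. A nonzero $\zeta$ in (4) would give elements of $\mathrm{im}\,M_{ij}$ with $a+1$ consecutive degrees in $\sigma$, which is impossible. Theorem 1 now applies. $\Diamond$

The exceptional SCMs in these results cannot be removed.

**Theorem 3.** Suppose that Assumption 2 holds and $N\min\{m_v,m_z\}\ge n$. For generic $\theta$, the structure is uniformly identifiable if and only if $p\ge m_v$ and $q\ge m_z$.

## V. Examples

*Sensor and actuator requirements.* Let $m_v=m_z=6$ and $N\ge38$. The rank hypotheses of [1] require six sensors and six actuators per subsystem. Under Assumption 2, one of each gives generic identifiability when $n=18$. When $n=17$, a generic SCM lies in an indistinguishable family of dimension at least $N^2$. For identical generic subsystems, $n=26$ suffices at every network size.

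*Uniform identifiability is not generic.* With $\sigma=1/\lambda$, consider the single subsystem

$$z=\sigma v_1+\theta\sigma^2v_2+u,\qquad y=\sigma^2v_1+\sigma v_2+v_3 .$$

It has a four-state realization that is affine in the scalar $\theta$. Every $\Phi=\mathrm{col}\{\phi_1,\phi_2,\phi_3\}$ is well-posed, and

$$H(\Phi)=\frac{\phi_3+\phi_2\sigma+\phi_1\sigma^2}{1-\phi_1\sigma-\theta\phi_2\sigma^2}.$$

Let $H(\Phi)=H(\Psi)$, and put $d=\Phi-\Psi$ and $w=\phi_1\psi_2-\phi_2\psi_1$. Cross multiplication gives

$$d_3=0,\quad d_2+\phi_3d_1=0,\quad d_1+\theta\phi_3d_2+w=0,\quad \theta w=0 .$$

For $\theta<0$, these imply $(1-\theta\phi_3^2)d_1=0$, and hence $d=0$. For $\theta>0$, the SCMs $\mathrm{col}\{t,-t/\sqrt\theta,1/\sqrt\theta\}$ with $t\in\mathbb R$ all give $H=1/\sqrt\theta$.

Uniform identifiability therefore holds on one half-line and fails on the other, contrary to the conjecture in [1]. As $G_{yv}$ and $G_{zu}$ do not depend on $\theta$, the example also shows that Corollary 1 in the arXiv version of [1], whose criterion uses only these two TFMs, does not hold as stated.

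## VI. Concluding Remarks

Under the dimension hypotheses of Theorem 2, generic structure identifiability is decided by one inequality in which the network size does not appear. Subsystem order can then be traded against sensors and actuators.

Several issues remain open. The exact threshold has not been determined for small $N$, for orders below $2\max\{m_v,m_z\}-1$, or for identical subsystems. In addition, the results concern uniqueness from an exact TFM. They give neither an efficient reconstruction algorithm nor a bound on noise sensitivity.

## Appendix: Proof of Some Technical Results

Let $\varepsilon_i$ be the unit vector associated with the first external output of subsystem $i$.

**Lemma 2.** Suppose that Assumption 1 holds, that $J_\Phi$ is injective at some point with $\Phi\in\mathbb R^\Gamma$, and that $\Gamma$ is not generically identifiable. Then at each point of a nonempty open set of pairs $(\theta,\Phi)$ with $\Phi\in\mathbb R^\Gamma$, there are rational matrices $\tilde v_i$, not all zero, with the following property. For $\tilde x_i=(\lambda I-A_{xx}(i))^{-1}A_{xv}(i)\tilde v_i$, every class $\mathcal C$ and every real row $\gamma$,

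$$\sum_{i\in\mathcal C}\varepsilon_i\,\gamma\,\mathrm{col}\{\tilde x_i,\tilde v_i\}\in\mathrm{im}\,J_\Phi. \tag{a.1}$$

*Proof.* Equality of two TFMs is equality of finitely many Markov parameters. The pairs having a competitor thus form a semialgebraic set. It is not contained in a proper algebraic subset, so it has interior points. By semialgebraic selection and generic smoothness [13], there are a pattern $\Gamma'$ with $|\Gamma'|=|\Gamma|$ and a smooth map $\Psi(\theta,\Phi)\in\mathbb R^{\Gamma'}$ on an open set, such that $\Psi\neq\Phi$ and $H(\Psi)=H(\Phi)$. Shrink this set so that $J_\Phi$ is injective on it.

Differentiation with respect to $\Phi$ gives $J_\Phi(\mathbb R^\Gamma)\subseteq J_\Psi(\mathbb R^{\Gamma'})$. The first space has dimension $|\Gamma'|$, so the two spaces are equal.

Let $\tilde v_i$ be the TFM from $u$ to $v_i$ under $\Phi$, minus that under $\Psi$. Differentiate $H(\Phi)=H(\Psi)$ with respect to the free row of $\mathcal C$, in the direction $\gamma$. The sum in (a.1) is then equal to $J_\Psi(\dot\Psi)$, which belongs to $\mathrm{im}\,J_\Phi$.

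If all $\tilde v_i$ vanished, the two networks would have the same responses $v$ and $z$. Then $(\Phi-\Psi)(I-G_{zv}\Phi)^{-1}G_{zu}=0$, and so $J_\Phi(\Phi-\Psi)=0$, a contradiction. $\Diamond$

**Proof of Theorem 1.** For a class $\mathcal C$ with index $\kappa$, consider the equations

$$J_\Phi(\Delta_k)=\lambda^k\sum_{i\in\mathcal C}\varepsilon_i\zeta_i(\lambda),\qquad k=0,\ldots,\kappa. \tag{a.2}$$

After elimination of the rows $\zeta_i$, they are linear equations in the $\Delta_k$. At $\Phi=0$, they split into (4) for $i\in\mathcal C$, and into kernel equations for $M_{ij}$ for $i\notin\mathcal C$. They therefore have only the zero solution at $\Phi=0$ for generic $\theta$, and hence generically for $\Phi\in\mathbb R^\Gamma$. In particular, $J_\Phi$ is generically injective.

Suppose that $\Gamma$ is not generically identifiable. Apply Lemma 2 at such a generic point, and choose a class in which some $\tilde v_i\ne0$. By Lemma 1, there are real rows $\gamma_0,\ldots,\gamma_\kappa$, common to this class, such that $\gamma_k\,\mathrm{col}\{\tilde x_i,\tilde v_i\}=\lambda^k\zeta_i$ with some $\zeta_i\ne0$. They are obtained from a left inverse of $W$. Now (a.1) gives a nonzero solution of (a.2), a contradiction. $\Diamond$

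In the next two lemmas, Assumption 2 holds and $n\ge2\max\{m_v,m_z\}-1$.

**Lemma 3.**

- **(a)** If $e\ge0$, then every $M_{lj}$ is generically injective.
- **(b)** Let $e>0$ and $l\neq j$, and let $\theta_j$ be generic. For every real rational row $b$ that is not a real linear combination of the rows of $G_{zu,j}$, there is a $\theta_l$ such that $M_{lj}$ is injective and $G_{yv,l}\mathbf e_1b\notin\mathrm{im}\,M_{lj}$.

*Proof.* Write $G_{yv,l}=OU$ and $G_{zu,j}=VR$, with

$$O=[C(\lambda I-A)^{-1}\ \ I_p],\qquad R=\mathrm{col}\{(\lambda I-A')^{-1}B,\ I_q\}.$$

Here $(A,C)=(A_{xx}(l),C_x(l))$ and $(A',B)=(A_{xx}(j),B_x(j))$. The matrices $U=\mathrm{col}\{A_{xv}(l),C_v(l)\}$ and $V=[A_{zx}(j)\ \ B_z(j)]$ are free. Let $\nu$ be the total number of their entries.

By Lemma 1 and its transpose, the map $Z\mapsto OZR$ depends, up to invertible factors on both sides, only on the observability indices $\alpha_a$ and the controllability indices $\beta_b$. These have the same generic values whether or not $A=A'$, so $A$ and $A'$ may be treated as independent. The image $\mathcal S$ of this map has dimension

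$$\sum_{a,b}(\alpha_a+\beta_b+1)=n(p+q)+pq .$$

We now count dimensions over $\mathbb C$. The resulting generic rank statements also hold over $\mathbb R$. A linear functional on $\mathcal S$ is represented by a unique $(n+q)\times(n+p)$ matrix $\Omega$, through $OZR\mapsto\mathrm{tr}(\Omega Z)$. From $O\,\mathrm{col}\{A,C\}=\lambda O\,\mathrm{col}\{I,0\}$ and $[A'\ \ B]R=\lambda[I\ \ 0]R$, we get

$$[I\ \ 0]\,\Omega\,\mathrm{col}\{A,C\}=[A'\ \ B]\,\Omega\,\mathrm{col}\{I,0\}. \tag{a.3}$$

The functional annihilates $\mathrm{im}\,M_{lj}$ exactly when $V\Omega U=0$.

*Step 1: generically, the functionals of rank $r$ form a set of dimension at most $r(p+q)$.* Consider the matrices $\Omega$ of rank $r$ whose first $n$ columns have rank $r-f$ and whose first $n$ rows have rank $r-g$. Their row and column spaces meet fixed spaces of dimensions $p$ and $q$ in dimensions $f$ and $g$, respectively. This set, if nonempty, therefore has dimension

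$$r(2n+p+q-r)-f(n-r+f)-g(n-r+g).$$

For each such matrix, (a.3) imposes $n^2-(n-r+f)(n-r+g)$ independent linear conditions on $(A,C,A',B)$. Subtraction bounds the dimension of the generic fiber by $r(p+q)-f^2-g^2+fg\le r(p+q)$.

*Step 2: the annihilators.* Fix generic $O$ and $R$. Let $\mathcal I$ be the set of triples $(U,V,\Omega)$ in which $\Omega$ is a nonzero functional and $V\Omega U=0$. Let $\mathcal I^\circ$ be its open subset on which $V\Omega$ is of FRR. This subset is a vector bundle over an open subset of the linear space of pairs $(V,\Omega)$. If nonempty, it is irreducible of dimension $\nu+e$, and its real points are Zariski dense. We claim that

$$\dim(\mathcal I\setminus\mathcal I^\circ)<\nu+e. \tag{a.4}$$

Let $\Omega$ have rank $r\ge1$ and $V\Omega$ rank $t<m_z$. Put $\xi=m_z-t$ and $\eta=m_v-r+t$. The corresponding pairs $(U,V)$ have codimension

$$(m_z-t)(r-t)+tm_v=m_vm_z-\xi\eta .$$

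If $\eta<0$, this stratum has dimension at most $\nu+e+\xi\eta<\nu+e$. If $\eta\ge0$, Step 1 bounds its dimension by $\nu+e-h(\xi,\eta)$, in which

$$h(\xi,\eta)=(n-m_v-m_z+\xi+\eta)(p+q)+pq-\xi\eta .$$

This function is affine in each variable on $[1,m_z]\times[0,m_v]$. At the corner $(m_z,m_v)$, which corresponds to the excluded value $r=0$, it equals $e\ge0$. It is positive at the other corners, because $n\ge m_v+m_z-1$. Hence $h>0$ on every stratum, which proves (a.4).

For generic $(U,V)$, the annihilator of $\mathrm{im}\,M_{lj}$ thus has dimension at most $e$. This proves (a). If $e>0$, the annihilator has dimension exactly $e$, and by (a.4) it contains an $\Omega$ with $V\Omega$ of FRR.

*Step 3: proof of (b).* Suppose that (b) fails for some $b$. For all $U$ near a generic value, we then have

$$OU\big(\mathbf e_1b-\Delta(U)VR\big)=0,$$

with $\Delta(U)$ smooth by (a). Differentiate in a direction $\dot U=w\mathbf e_k^T$ with $k\ge2$, and apply the functional just found. This gives $\mathbf e_k^T\Delta V\Omega w=0$ for all $w$. Hence all rows of $\Delta$ except the first vanish. Since $OU\mathbf e_1\ne0$ by (a), it follows that $b=\mathbf e_1^T\Delta G_{zu,j}$, a contradiction. $\Diamond$

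**Lemma 4.** Let $m_v\le m_z$. For generic $\theta$ and all $i,j$, the equation $G_{zv,i}\Delta G_{zu,j}=\Delta'G_{zu,j}$ with real $\Delta,\Delta'$ has only the zero solution.

*Proof.* One example suffices. Let every subsystem contain a chain of $2m_z-1$ integrators or delays. The first external input enters the first of them, and the $b$-th internal input enters the $(2b-1)$-th. The $a$-th internal output is the $(2a-1)$-th state. The other external inputs are disconnected.

The first column of $G_{zu,j}$ has the entries $\lambda^{-(2a-1)}$. The matrix $G_{zv,i}$ has the entries $\lambda^{-(2a-2b+1)}$ for $a\ge b$, and zeros elsewhere. The left side of the equation is then even in $\lambda$, while the right side is odd, so both vanish. As $G_{zv,i}$ has full normal column rank and the rows of $G_{zu,j}$ are independent over $\mathbb R$, both $\Delta$ and $\Delta'$ are zero. $\Diamond$

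**Proof of Theorem 2(a).** By transposition, assume $m_v\le m_z$. We claim that for each $i$, the map $J_\Phi$ is generically injective *after all output rows of subsystem $i$ are deleted*.

It suffices to find one point with this property. Let the only nonzero blocks of $\Phi$ be $\Phi_{li}$ with $l\ne i$. This SCM is well-posed, and $(\Phi G_{zv})^2=0$. By (2), for a block column $j\neq i$, the kernel equations are

$$G_{yv,l}\big(\Delta_{lj}+\Phi_{li}G_{zv,i}\Delta_{ij}\big)G_{zu,j}=0,\qquad l\ne i. \tag{a.5}$$

Once these block columns of $\Delta$ vanish, we have $\Delta G_{zv}\Phi=0$, and the remaining equations are (a.5) with $j=i$. It is therefore enough to show for each $j$ separately that (a.5) has only the zero solution at some point, and hence generically.

Fix generic $\theta_i$ and $\theta_j$. We choose $(\theta_l,\Phi_{li})$ successively for $l\notin\{i,j\}$, always with $M_{lj}$ injective. Let $\mathcal W$ be the space of matrices $\Delta_{ij}$ for which the equations chosen so far are solvable.

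Suppose that $\mathcal W$ contains some $\Delta_{ij}\ne0$. By Lemma 4, a row $b$ of $G_{zv,i}\Delta_{ij}G_{zu,j}$, say the $a$-th, is not a real linear combination of the rows of $G_{zu,j}$. For the next $l$, take $\Phi_{li}=\mathbf e_1\mathbf e_a^T$, and take $\theta_l$ from Lemma 3(b). This excludes $\Delta_{ij}$, so the dimension of $\mathcal W$ decreases.

At least $N-2\ge m_vm_z$ such steps are available, so we reach $\mathcal W=0$. Injectivity of the maps $M_{lj}$, including $M_{jj}$, then gives $\Delta_{lj}=0$ for all $l$. This proves the claim.

Suppose now that the structure is not generically identifiable. Apply Lemma 2 with singleton classes, at a point where the claim holds for every $i$. The matrix $\varepsilon_i\gamma\,\mathrm{col}\{\tilde x_i,\tilde v_i\}$ lies in $\mathrm{im}\,J_\Phi$ and vanishes outside the rows of subsystem $i$. By the claim, it is zero for every $\gamma$. Hence every $\tilde v_i=0$, contradicting Lemma 2. $\Diamond$

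**Proof of Theorem 2(b).** Generic injectivity follows from (3) and Lemma 3(a). To obtain a second solution, we construct a subsystem whose map $\Phi\mapsto H(\Phi)$ has a fold. Note that $e=0$ and $n\ge\max\{m_v,m_z\}$ imply $\min\{m_v,m_z\}\ge p+q$.

Use the notation of Lemma 3, with a generic real triple $(A,B,C)$ and $A'=A$. The map $M(\Delta)=OU\Delta VR$ now acts between spaces of equal dimension.

*Step 1: the singular set.* The pairs $(U,V)$ with $\det M=0$ form a hypersurface. Over its part $\mathcal D_c$ of corank $c$, the fibers of $\mathcal I$ have dimension $c$. Each component of the hypersurface thus contributes a component of $\mathcal I$ of dimension at least $\nu$. By (a.4) and the irreducibility of $\mathcal I^\circ$, the set $\mathcal D_1$ is irreducible with Zariski dense real points, and $\dim\mathcal D_c+c<\nu$ for $c\ge2$.

Let $\mathcal K=\{(U,V,\Delta):\Delta\ne0,\ M(\Delta)=0\}$. It is defined by $m_vm_z$ equations in $\nu+m_vm_z$ variables, so each of its components has dimension at least $\nu$. Its part over $\mathcal D_1$ is therefore dense in it. Consequently, every nonempty Zariski open subset of $\mathcal K$ contains a real point at which $M$ has corank one.

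*Step 2: the second order terms.* On $\mathcal K$, put $K(\lambda,\mu)=O(\lambda)U\Delta VR(\mu)$. For a scalar $\mu$ that is not an eigenvalue of $A$, and a constant $q\times p$ matrix $Z$, define

$$F_{\mu,Z}(\lambda)=\frac{K(\lambda,\mu)\,Z\,K(\mu,\lambda)}{\lambda-\mu}.$$

Since $K(\mu,\mu)=0$, Lemma 1 shows that $F_{\mu,Z}\in\mathcal S$. Consider the Zariski open condition

$$\mathrm{im}\,M+\mathrm{span}\{F_{\mu,Z}\}=\mathcal S. \tag{a.6}$$

We verify it at one point. Put $G=C(\lambda I-A)^{-1}B$, and take $OU=[G\ \ I_p\ \ 0]$, $VR=\mathrm{col}\{I_q,G,0\}$ and $\Delta=\mathrm{diag}\{I_q,-I_p,0\}$. Then $K(\lambda,\mu)=G(\lambda)-G(\mu)$.

Let $\Omega$ annihilate the left side of (a.6), and partition it into blocks $\Omega_{ab}$ with $\Omega_{11}$ of size $n\times n$. From $V\Omega U=0$, we get $C\Omega_{12}=0$, $\Omega_{21}B=0$ and $\Omega_{22}=0$. The resolvent identity gives

$$F_{\mu,Z}=O\,\mathrm{col}\{B,-G(\mu)\}\,Z\,[C(\mu I-A)^{-1}\ \ 0]\,R .$$

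With $L(\mu)=C(\mu I-A)^{-1}\Omega_{12}$, it follows that

$$L(\mu)G(\mu)=C(\mu I-A)^{-1}\Omega_{11}B. \tag{a.7}$$

Take a left coprime factorization $G=\mathsf D^{-1}\mathsf N$ with $\mathsf D$ row reduced. Its row degrees differ by at most one, and $\mathsf D\,C(\mu I-A)^{-1}$ is polynomial [12]. By (a.7), the product $\mathsf DL\mathsf D^{-1}[\mathsf D\ \ \mathsf N]$ is polynomial. Coprimeness then makes $\mathsf DL\mathsf D^{-1}$ polynomial. On the other hand, $C\Omega_{12}=0$ means that $L$ decays at least like $\mu^{-2}$, so $\mathsf DL\mathsf D^{-1}$ vanishes at infinity.

Hence $L=0$, and observability gives $\Omega_{12}=0$ and $\Omega_{11}B=0$. The transposed argument gives $\Omega_{21}=0$. By (a.3), $\Omega_{11}$ now commutes with $A$, and controllability gives $\Omega_{11}=0$. This proves (a.6) at the chosen point.

By Step 1, we may fix a real point of $\mathcal K$ at which (a.6) holds and $M$ has corank one. For generic real scalars $\mu_k$, columns $\rho_k$ and rows $\ell_k$, we then have

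$$\sum_{k=1}^nF_{\mu_k,\rho_k\ell_k}\notin\mathrm{im}\,M. \tag{a.8}$$

*Step 3: realization.* Let $T$ have the rows $\ell_kC(\mu_kI-A)^{-1}$. It is generically invertible by observability, and

$$\mathrm{diag}\{\mu_k\}\,T-TA=\mathrm{col}\{\ell_k\}\,C .$$

An output injection and a similarity therefore transform the realization of $OU$ into an observable one with state matrix $\mathrm{diag}\{\mu_k\}$. Its input matrix has the rows $\ell_kO(\mu_k)U$. Dually, a state feedback and a similarity transform the realization of $VR$ into a controllable one with the same state matrix. Its output matrix has the columns $VR(\mu_k)\rho_k$.

Combine these two realizations into one subsystem with $A_{zv}=0$ and $D_u=0$. For some invertible rational matrices $\Pi_1$ and $\Pi_2$, it has

$$G_{yv}=\Pi_1OU,\quad G_{zu}=VR\,\Pi_2,\quad G_{zv}=\sum_k\frac{VR(\mu_k)\rho_k\ell_kO(\mu_k)U}{\lambda-\mu_k}.$$

For this subsystem alone, $H$ maps a neighborhood of $\Phi=0$ into the manifold of proper $p\times q$ TFMs of McMillan degree $n$. That manifold has dimension $n(p+q)+pq=m_vm_z$ [14]. The derivative at zero has corank one, and its kernel is spanned by $\Delta$. The second derivative along $\Delta$ is

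$$2G_{yv}\Delta G_{zv}\Delta G_{zu}=2\,\Pi_1\Big(\sum_kF_{\mu_k,\rho_k\ell_k}\Big)\Pi_2 .$$

By (a.8), it is outside the image of the first derivative. The map is thus a fold, with local normal form $(w,t)\mapsto(w,t^2)$ [15]. In particular, it has two distinct regular points $\phi,\phi'$ with the same image.

*Step 4: the network.* Use this subsystem as the first one. By the implicit function theorem, $(\theta_1,\phi)\mapsto(\theta_1,\phi')$ extends to a diffeomorphism of open sets that preserves its closed loop TFM.

For generic $(\theta,\phi)$, the NDS with SCM $\mathrm{diag}\{\phi,0,\ldots,0\}$ is minimal and has an injective $J_\Phi$, since both properties hold at $\phi=0$ for generic $\theta$. We can therefore arrange both properties simultaneously for $\phi$ and for its partner $\phi'$.

At these two SCMs, $H$ is a local diffeomorphism into the manifold of proper $Np\times Nq$ TFMs of degree $Nn$, whose dimension is $N^2m_vm_z$. Their images coincide. Hence every $(\theta,\Phi)$ near the first has a competitor near the second. $\Diamond$

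**Proof of Theorem 2(c).** In (2), the factor to the left of $\Delta$ is a closed loop TFM into $y$, and the factor to its right is a closed loop TFM from $u$. Thus $J_\Phi(\Delta)$ has the form $OZR$, with $O$ and $R$ built from the closed loop realization of order $Nn$. By Lemma 1, these matrices span at most $Nn(Np+Nq)+N^2pq$ dimensions. The kernel of $J_\Phi$ therefore has dimension at least $N^2|e|$. The constant rank theorem completes the proof. $\Diamond$

**Proof of Theorem 3.** We use the identity

$$H(\Psi)-H(\Phi)=G_{yv}(I-\Phi G_{zv})^{-1}(\Psi-\Phi)(I-G_{zv}\Psi)^{-1}G_{zu}. \tag{a.9}$$

If $p\ge m_v$ and $q\ge m_z$, both rank hypotheses hold generically, and (a.9) gives injectivity, as in [1].

For the converse, transposition allows us to assume $p<m_v$. For each subsystem, choose a right inverse $C_v^+$ of $C_v$ and a nonzero vector $w\in\ker C_v$, rationally in its entries. Put $\bar A=A_{xx}-A_{xv}C_v^+C_x$, and define

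$$x_i=\mathrm{adj}(\lambda I-\bar A)A_{xv}w,\qquad v_i=w\det(\lambda I-\bar A)-C_v^+C_xx_i .$$

Then $v_i\ne0$ and $G_{yv,i}v_i=0$. Both $v_i$ and $z_i=G_{zv,i}v_i=A_{zx}x_i+A_{zv}v_i$ are polynomial vectors of degree at most $n$. Generically $(\bar A,A_{xv}w)$ is controllable, so the entries of $x_i$ form a basis of the polynomials of degree less than $n$.

When every $A_{zv}(i)$ is zero and the other parameters are generic, the first $n$ entries of $z=\mathrm{col}\{z_i\}$ together with $\lambda^n$ form a basis of the polynomials of degree at most $n$. Expansion of $v=\mathrm{col}\{v_i\}$ in this basis gives $v=\Phi z+d\lambda^n$, with a constant vector $d$ and a well-posed $\Phi$. The basis property and well-posedness persist for generic $\theta$, because the construction is rational.

Now $(I-\Phi G_{zv})v=d\lambda^n$. Hence $d\ne0$ and $G_{yv}(I-\Phi G_{zv})^{-1}d=0$. By (a.9), $H(\Phi+d\gamma)=H(\Phi)$ for every sufficiently small real row $\gamma$. $\Diamond$
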